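# Minimizing the Age of Incorrect Information for an Arbitrary Unknown Finite Markov Source: Minimax Regret Without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor tracks an $N$-state Markov source by paying for samples sent over an erasure channel. It knows $N$, the channel success probability and the horizon $T$, but nothing about the transition matrix. We give a learning algorithm whose regret for the Age of Incorrect Information (AoII) is $O(NT^{2/3}\log^2T)$ against the best policy that knows the matrix. The bound is uniform over all transition matrices, including reducible, periodic and arbitrarily slow ones. A lower bound shows that the exponent $2/3$ is optimal.

More generally, when the penalty is the $\alpha$-th power of the AoII, we attain the exponent $\max\{2/3,(\alpha+1)/(\alpha+2)\}$. It is optimal at every positive sampling price if $\alpha\ge1$, and at all sufficiently large prices if $0<\alpha<1$. In place of mixing, the proof uses a structural fact: on every source, an optimal monitor keeps the time-averaged moment of order $\alpha+1$ of its AoII bounded. The results are statistical, and the algorithm takes time exponential in $N^2$.

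## I. Introduction

A remote monitor should request samples often enough to stay correct and rarely enough to save energy. The Age of Information [1] measures how old its knowledge is. The Age of Incorrect Information [2] measures how long its estimate has been wrong, so the best sampling rule depends on the dynamics of the source. When these dynamics are unknown, they must be learned from the same paid samples.

Kriouile and Assaad [3] posed this learning problem and identified its distinctive difficulty: a wrong estimate of the source may recommend never sampling again, which ends the learning. They treat a symmetric source with one unknown parameter, and each packet also reports whether an earlier transition occurred. For a fixed parameter different from a critical value, they obtain $O(\log T)$ regret, with a constant that depends on the source. This leaves open whether a general source can be learned, and whether any guarantee holds uniformly over sources.

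For general sources with a *known* matrix, the problem was formulated as a belief Markov decision process in [4]. Zanni, Assaad and Soleymani [5] reduced its state to the last sample and the time elapsed since that sample. For an *unknown* general matrix, Saurav, Shroff and Liang [6] consider a memoryless loss and combine gradient estimation with a greedy sampling rule. They show that the greedy rule can be far from optimal, and they leave the learning of an optimal rule open. We know of no earlier regret bound for pull-based AoII with a general source.

Standard reinforcement learning bounds do not provide one. The bound of [7] needs a finite diameter. Restless bandit bounds such as [8] use observed rewards and have constants that depend on the chains. Action-triggered observations are studied in [9] for episodic linear models. Guarantees without a spectral gap are known for predicting a fully observed chain [10].

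In our problem the cost is both unobserved and unbounded. For example, a transition of probability $1/T$ will usually be missed by an initial exploration phase of length $o(T)$. Yet one undetected occurrence of it can cost order $T^2$.

Our contributions are as follows.

- We show that a policy minimizing the sampling cost plus the $\alpha$-th power of the AoII has a bounded time-averaged $(\alpha+1)$-th moment. The bound does not depend on the source (Theorem 1).
- We give an algorithm with regret $O(NT^{\max\{2/3,(\alpha+1)/(\alpha+2)\}}\log^2T)$ on every $N$-state source, for every $\alpha>0$ (Theorem 2). Packets carry only the current state. The result covers monitors that hold the last sample, as in [3], and monitors that choose their estimates freely.
- We prove that this exponent is optimal for $\alpha\ge1$, even with the side information of [3]. For $\alpha<1$ we prove that it is optimal at large sampling prices (Theorem 3).
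- For monitors that choose their estimates freely, we obtain $O(NT^{2/3}\log^2T)$ regret under the bounded memoryless losses of [6] (Corollary 1).

These are worst-case results, and they do not imply the logarithmic bound of [3] for a fixed symmetric source.

We borrow optimism from [7], likelihood confidence sets from [11], and the form of one lower bound from partial monitoring [12]. The new ingredients are the moment bound, an exploration step that follows an error until it ends, and a comparison of two sources that involves no mixing time.

## II. System Model

### A. Network description

The source $(X_t)$ is a Markov chain on $\{1,\dots,N\}$, $N\ge2$, with an arbitrary transition matrix $P$. The channel variables $c_t$ are i.i.d. Bernoulli with mean $\rho\in(0,1]$, independent of the source. Initially $\hat X_0=X_0$ is an arbitrary known state.

Before slot $t$, the monitor chooses a query decision $d_t\in\{0,1\}$ and a fallback estimate $y_t$. It may use its past observations and private coins. If $d_tc_t=1$, there is a *reception*: the monitor sees $X_t$ and sets $\hat X_t=X_t$. Otherwise $\hat X_t=y_t$.

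We consider two classes of policies.

- **Holding policies** must take $y_t=\hat X_{t-1}$.
- **Free policies** may choose any $y_t$. They include those that use a maximum a posteriori estimator.

Either class is fixed throughout, unless stated otherwise.

### B. AoII metric

Fix $\alpha>0$ and a sampling price $\lambda>0$. The AoII and the cost of slot $t$ are
$$\Delta_0=0,\qquad \Delta_t=(\Delta_{t-1}+1)\mathbf 1\{\hat X_t\ne X_t\},\qquad C_t=\Delta_t^\alpha+\lambda d_t .$$
Holding policies with $\alpha=1$ give the cost model of [3].

Let $\mathcal F_t$ contain the source, the channel and all coins up to the end of slot $t$. Thus $d_{t+1}$ and $y_{t+1}$ are $\mathcal F_t$-measurable.

The constants $\kappa,\kappa_1,\dots$, and those hidden in $O(\cdot)$ and $\lesssim$, depend **only on $\alpha,\lambda,\rho$**. We write $\mathbb E[Y;A]=\mathbb E[Y\mathbf 1_A]$ and $a\wedge b=\min\{a,b\}$.

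## III. Problem Formulation

Let $J_T(\pi,P)=\mathbb E\sum_{t=1}^TC_t$. Let $J_T^*(P)$ be its minimum over the policy class, where the minimizing policy may depend on $P$. The regret is
$$R_T(\pi,P)=J_T(\pi,P)-J_T^*(P).$$
We first study the problem with a known matrix $Q$ and a last slot $H$.

### A. Cycles

Let $V_t^Q(s)$ be the minimum expected cost of slots $t+1,\dots,H$, given $X_t=\hat X_t=s$. Set $V^Q_H=V^Q_{H+1}=0$.

An erasure reveals nothing about the source. Backward induction therefore gives a deterministic optimal policy of the following form (compare [5]). From $(t,s)$, it selects a *plan* $(d_w,y_w)_{t<w\le H}$. It follows this plan until its next reception, at slot $e$, and then restarts from $(e,X_e)$. If there is no reception, put $e=H+1$.

We fix one such policy and call it *$Q$-optimal*. We call $[t,e)$ a *cycle*. Given the plan, $e$ depends only on the channel.

For any policy, an *error run* is a maximal interval on which the AoII is positive. The *residual error length* at slot $v$ is
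$$\ell_v=\max\{k\in\{0,\dots,H-v+1\}:\ \Delta_w>0\text{ for }v\le w<v+k\}.$$
Along an error run, $\Delta$ counts up and $\ell$ counts down. Hence, in each cycle and for every $p>0$,
$$\sum_{t<w<e}\Delta_w^p=\sum_{t<v<e}\ell_v^p. \tag{1}$$

### B. Bursts

An extra sample can harm a holding monitor, because it may replace a good estimate by a short-lived state. We add samples in a way that repairs this damage.

Let $B$ be a *base policy*, run on the same source and channel, which sees only the results of its own queries. Its quantities carry a superscript $B$, and $\ell_v$ refers to $B$. Suppose that the monitor has the same estimate and AoII as $B$ at slot $v-1$.

**Definition 1.** In a *burst* started at $v$, the monitor queries in every slot from $v$ through the first slot $w\ge v$ with $c_w=1$ and $\Delta^B_w=0$. The burst is cut at $H$ if necessary. Before the first reception of the burst, the monitor uses the fallback of $B$. Afterwards it holds the last received value. When the burst ends, it resumes following $B$.

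The monitor can simulate $B$ during a burst and can recognize its end. Unless the burst is cut, both have the correct estimate and zero AoII at its end. If $B$ is a holding policy, so is the modified policy.

**Lemma 1.** There are $\kappa_1,\kappa_2>0$ such that the following hold for every source matrix $Q$ and every base policy $B$.

(a) A burst started at $v$ satisfies
$$\mathbb E\Big[\sum_{w\in\text{burst}}(C_w-C_w^B)\,\Big|\,\mathcal F_{v-1}\Big]\le\kappa_1-\kappa_2\,\mathbb E[\ell_v^{\alpha+1}\mid\mathcal F_{v-1}].$$

(b) Whatever the estimate and AoII of $B$ at slot $t$,
$$V^Q_t(X_t)\le\mathbb E\Big[\sum_{w=t+1}^HC^B_w\,\Big|\,\mathcal F_t\Big]+\kappa_1 .$$

*Proof.* See Appendix A. ∎

A burst can be long, but a long burst pays for itself by removing a long error.

### C. Structural results

**Theorem 1.** Let $Q$ be any transition matrix. Run the $Q$-optimal policy from $(t,s)$, and let $[t,e)$ be its first cycle. With $\kappa_3=\kappa_1/\kappa_2$,
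$$\mathbb E_Q[\ell_v^{\alpha+1};\,v<e]\le\kappa_3\Pr(v\le e),\qquad t<v\le H. \tag{2}$$
Consequently, $\mathbb E_Q\sum_{w=t+1}^H\Delta_w^{\alpha+1}\le\kappa_3(H-t)$.

*Proof.* Modify the policy by starting a burst at $v$ on the event $\{v\le e\}$, which the monitor knows before slot $v$. By optimality, this cannot lower the expected cost. Lemma 1(a) then gives (2). For the second claim, sum (2) over $v$ and over the cycles, and use (1). ∎

The differences $V_t^Q(s)-V_t^Q(s')$ can be of order $H$, for instance when $Q$ is reducible. We work instead with the one-step differences
$$g_t(s)=V_t^Q(s)-\sum_xQ(s,x)V^Q_{t+1}(x),\qquad t\le H.$$

**Lemma 2.** There is $\kappa_4$ such that $|g_t(s)|\le\kappa_4$ for all $Q,H,t,s$. Moreover, the $Q$-optimal cycle from $(t,s)$ satisfies
$$\mathbb E_Q\Big[\sum_{w=t+1}^{e\wedge H}C_w-\sum_{w=t}^{e-1}g_w(X_w)\Big]=0. \tag{3}$$

*Proof.* See Appendix B. ∎

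## IV. Unknown Source Parameters

The learner knows $N,\alpha,\lambda,\rho$ and $T\ge3$. Put
$$\gamma=\max\{\alpha,1\},\qquad H=\Big\lfloor\big(T/(N\log T)^3\big)^{1/(\gamma+2)}\Big\rfloor .$$
If $H<2$, the learner queries in every slot and holds its last sample. Otherwise set
$$K=\lfloor T/H\rfloor,\quad M=\lceil K/N\rceil,\quad L=\lceil(\alpha+1)\rho^{-1}\log T\rceil,\quad m=N\lceil T^{\alpha+2}\rceil,\quad j_*=\lfloor\log_2H\rfloor .$$
Let $\mathcal Q$ be the set of stochastic matrices whose entries are positive multiples of $1/m$. Then $|\mathcal Q|\le m^{N^2}$. Put
$$\Lambda=\log\big(|\mathcal Q|\,N(j_*+1)\,T^{\alpha+1}\big).$$

The learner examines the source at every time scale up to $H$.

**Definition 2.** There is a *stream* $(s,j)$ for each state $s$ and each $0\le j\le j_*$.

- A *test* of this stream is launched at a reception showing $s$, say at slot $t$. It draws a lag $u$ uniformly from $I_j=\{2^j,\dots,2^{j+1}-1\}$ and *marks* slot $t+u$. The algorithm queries in every marked slot.
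- The test is completed at $t+u$. Its outcome is $x=X_{t+u}$ if $c_{t+u}=1$, and an erasure otherwise.
- $n_{s,j}$ is the number of completed tests, including erased ones.
- $\mathcal L_{s,j}(Q)$ is the sum of $\log Q^u(s,x)$ over the completed tests that were not erased.

The confidence set is
$$\mathcal C=\Big\{Q\in\mathcal Q:\ \mathcal L_{s,j}(Q)\ge\max_{Q'\in\mathcal Q}\mathcal L_{s,j}(Q')-2\Lambda\ \text{ for all }s,j\Big\}.$$
If it is empty, replace it by $\mathcal Q$.

**Algorithm 1.** Divide the first $KH$ slots into $K$ blocks, and number the slots of each block $1,\dots,H$. In each block, do the following.

1. *Opening.* Hold the current estimate and query until the first reception, at slot $\theta$. If the block ends first, go to the next block.
2. *Optimism.* After recording the tests completed at $\theta$, choose $Q\in\mathcal C$ minimizing $V^Q_\theta(X_\theta)$. Let $B$ be the $Q$-optimal policy from $(\theta,X_\theta)$.
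3. *Marks.* Mark the last $L\wedge(H-\theta)$ slots of the block. Draw $v^*$ uniformly from $\{1,\dots,H\}$, and mark it if $v^*>\theta$.
4. *Tracking.* Follow $B$ until the end of the block. At each marked slot, start a burst unless one is already running. If $v^*>\theta$, the *probe* is the part, from $v^*$ onward, of the burst containing $v^*$.

After slot $KH$, hold the estimate and query in every slot.

Tests run throughout and may cross block boundaries. In each slot, first complete the tests that are due. Then, if the slot has a reception showing $s$, each stream $(s,j)$ with no pending test launches one in either of two cases:

- it has launched fewer than $M$ tests; or
- $j=0$ and the slot belongs to the probe.

**Theorem 2.** Let $\alpha,\lambda>0$, $\rho\in(0,1]$ and $T\ge3$. In either policy class, Algorithm 1 satisfies, for **every** $N$-state transition matrix $P$ and every initial state,
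$$R_T(\pi,P)\lesssim T^{\frac{\gamma+1}{\gamma+2}}\,(N\log T)^{\frac3{\gamma+2}}\log T\le N\,T^{\frac{\gamma+1}{\gamma+2}}\log^2T .$$

The lower bounds allow a free learner and compare it only with holding policies. They therefore apply to both classes. Write $J_T^{\rm hold}(P)$ for the optimal cost among holding policies.

**Theorem 3.** There is $\lambda_0(\alpha)$ with the following property. For all $\alpha,\lambda>0$ and $\rho\in(0,1]$, there is $a>0$ such that, for all large $T$, all $N\ge2$ and every free policy $\pi$:

(a) Some $P$ satisfies
$$J_T(\pi,P)-J_T^{\rm hold}(P)\ge aT^{(\alpha+1)/(\alpha+2)}.$$
This remains true if every received packet carries the whole past trajectory of the source.

(b) If $\lambda\ge\lambda_0(\alpha)$, some $P$ satisfies
$$J_T(\pi,P)-J_T^{\rm hold}(P)\ge aT^{2/3}.$$

*Proof.* See Appendix F. ∎

For fixed $N$, the two theorems determine the minimax regret within a factor $O(\log^2T)$.

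| Penalty | Sampling price | Minimax regret |
|---|---|---|
| $0<\alpha<1$ | $\lambda\ge\lambda_0(\alpha)$ | $T^{2/3}$ |
| $\alpha=1$ (AoII) | every $\lambda>0$ | $T^{2/3}$ |
| $\alpha>1$ | every $\lambda>0$ | $T^{(\alpha+1)/(\alpha+2)}$ |

Theorem 1 explains the change at $\alpha=1$. It controls the second moment of the penalty precisely when $2\alpha\le\alpha+1$.

**Remark 1.** At a fixed horizon, the regret of any policy is continuous in $P$. Restricting to matrices with positive entries therefore leaves the minimax regret unchanged. Ergodicity without a quantitative bound does not help.

## V. Proof of Theorem 2

If $H<2$, then $T^{1/(\gamma+2)}\le2(N\log T)^{3/(\gamma+2)}$. Always querying costs $O(T)$, which proves the claim in this case.

Assume now $H\ge2$. Then $N\le K\le T$, $\log m\lesssim\log T$ and $\Lambda\lesssim N^2\log T$.

We may also assume $P\in\mathcal Q$. Indeed, the integers $1+\lfloor(m-N)P(s,x)\rfloor$ sum to at most $m$ in each row. So some $P'\in\mathcal Q$ satisfies $P'\ge(1-N/m)P$ entrywise. The two sources can be coupled to agree up to slot $T$, except with probability $TN/m\le T^{-\alpha-1}$. The total cost is at most $(1+\lambda)T^{\alpha+1}$, so the regret changes by at most $2(1+\lambda)$.

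Define
$$\delta_u(s)=\mathrm{KL}\big(P^u(s,\cdot)\,\|\,Q^u(s,\cdot)\big),\qquad D_{s,j}(Q)=2^{-j}\sum_{u\in I_j}\delta_u(s),$$
and let $\beta=8(3+\log m)\Lambda/\rho$. Then $1\le\beta\lesssim N^2\log^2T$.

**Lemma 3.** With probability at least $1-T^{-\alpha-1}$, the following holds at all times:
$$P\in\mathcal C,\qquad D_{s,j}(Q)\le\frac{\beta}{1+n_{s,j}}\quad\text{for all }Q\in\mathcal C\text{ and all }s,j. \tag{4}$$

*Proof.* See Appendix C. ∎

The next result bounds the cost of using a $Q$-optimal policy on the source $P$.

**Proposition 1.** Let $Q\in\mathcal Q$. Suppose that $\delta_1(x)\le\beta b(x)$ for every state $x$, where $0<b(x)\le1$. Run the $Q$-optimal policy $B$ from $(\theta,s_0)$, with $1\le\theta\le H$, and define
$$Z_v=\sum_{w=v}^{(v+\ell_v)\wedge H}c_w\,b(X_w),$$
$$\Gamma_0=\sum_{u=1}^{H-\theta}\delta_u(s_0),\qquad
\Gamma_1=\sum_{\text{cycles }[t,e)}\ \sum_{u=1}^{e-t-1}\delta_u(X_t),\qquad
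\Gamma_2=\sum_{v=\theta+1}^H(1\wedge Z_v).$$
Then
$$\mathbb E_P\sum_{w=\theta+1}^HC_w^B-V^Q_\theta(s_0)\ \lesssim\ 1+H^\gamma\,\mathbb E_P[\Gamma_0+\Gamma_1+\beta\Gamma_2].$$

*Proof.* See Appendix D. ∎

Index the quantities of block $k$ by $k$. Sums over $k$ omit blocks with no reception. Call block $k$ *good* if (4) holds when its model $Q_k$ is chosen. In each block, take $b(x)=1/(1+n_{x,0})$, with the counts frozen at that moment. In a good block, Proposition 1 applies conditionally on the history at that moment.

**Proposition 2.** Under Algorithm 1,
$$\mathbb E\sum_{k\text{ good}}(\Gamma_{0,k}+\Gamma_{1,k}+\beta\Gamma_{2,k})\lesssim H\beta N\log^2T .$$

*Proof.* See Appendix E. ∎

We now account for all the costs.

*Base policies.* Let $S_k$ be the cost of the base policy of block $k$ after $\theta_k$. In a good block, optimism gives
$$V^{Q_k}_{\theta_k}(X_{\theta_k})\le V^P_{\theta_k}(X_{\theta_k}).$$
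By Lemma 3, the other blocks contribute at most $1+\lambda$ to $\mathbb E\sum_kS_k$. Propositions 1 and 2 give
$$\mathbb E\sum_kS_k\le\mathbb E\sum_kV^P_{\theta_k}(X_{\theta_k})+O\big(K+H^{\gamma+1}N^3\log^4T\big). \tag{5}$$

*The benchmark.* Run an optimal policy for $J_T^*(P)$ on the same source and channel. The slot $\theta_k$ is the first slot of block $k$ with $c_w=1$, so it is a stopping time. Lemma 1(b), applied in each block, yields
$$\mathbb E\sum_kV^P_{\theta_k}(X_{\theta_k})\le J_T^*(P)+\kappa_1K. \tag{6}$$

*Bursts.* Step 3 starts at most $K(L+1)$ bursts. The first $M$ tests of the streams start at most $N(j_*+1)M$ more. Every other test has lag one and is launched in a probe. It can start a burst only if it is launched in the last slot of that probe, which happens at most once per block.

There are thus $O(K\log T)$ bursts. By Lemma 1(a), they add $O(K\log T)$ to the expected cost of the base policies.

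*Openings and the final slots.* Let $w$ be an opening slot or a slot after $KH$. Then $w$ and the $L$ slots before it, insofar as they exist, are all queried. Let $a_w$ be the number of consecutive zeros of the channel ending at $w$. Then
$$\Delta_w^\alpha\le a_w^\alpha+T^\alpha\mathbf 1\{a_w>L\}.$$
By the choice of $L$, the last term has total expectation at most one over all $T$ slots.

Slot $i$ of a block is an opening slot with probability $(1-\rho)^{i-1}$. Conditionally on this, $a_w$ is stochastically at most $i+G$, where $G$ is geometric with parameter $\rho$. The remaining expected cost of an opening is therefore at most
$$\sum_{i\ge1}(1-\rho)^{i-1}\big(\lambda+\mathbb E(i+G)^\alpha\big)=O(1).$$
The final slots, fewer than $H$ in number, cost $O(H)$.

Combining these bounds with (5) and (6),
$$R_T(\pi,P)\lesssim K\log T+H+H^{\gamma+1}N^3\log^4T\lesssim\frac TH\log T,$$
because $H^{\gamma+2}(N\log T)^3\le T$. Substituting the value of $H$ proves Theorem 2. ∎

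**Corollary 1.** Replace $\Delta_t^\alpha$ by a known loss $\varphi(X_t,\hat X_t)\in[0,1]$ with $\varphi(x,x)=0$. In the class of free policies, there is a learner with regret $O(NT^{2/3}\log^2T)$ on every $N$-state source.

*Proof.* Use the parameters for $\alpha=1$ and define $V^Q$ with the new loss. Omit the probe, and replace each burst by a single query with the fallback of $B$.

A mark now adds at most $\lambda$ to the cost, and every slot costs at most $1+\lambda$. Lemma 1(b) holds with $\kappa_1=0$, since a free monitor can copy $B$ immediately. Appendix B then applies with $\kappa=(1+\lambda)/\rho$.

Given the channel, the loss in a slot $t<w<e$ of a cycle is the bounded function $\varphi(X_w,y_w)$ of $X_w$. Inequality (9) in Appendix D applies to it just as to $g_w$. Hence Proposition 1 holds with $\gamma=1$ and without $\Gamma_2$. The rest of the proof is unchanged. ∎

## VI. Conclusion

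Every finite Markov source can be tracked with sublinear AoII regret from its paid samples alone, at a rate that does not depend on how it mixes. The optimal exponent is $2/3$ for the AoII, and $(\alpha+1)/(\alpha+2)$ for its powers $\alpha\ge1$.

We have not determined the optimal dependence on $N$, the logarithmic factors, or the exponent for $\alpha<1$ at small prices. Algorithm 1 also enumerates $T^{O(N^2)}$ models and requires exact planning. Whether the same regret is attainable in time polynomial in both $N$ and $T$ remains open.

## Appendix A. Proof of Lemma 1

Starting from zero AoII, querying until the next reception has expected cost at most
$$\kappa=\lambda/\rho+\sum_{i\ge1}(1-\rho)^ii^\alpha .$$
Put $k_0=\lceil(2\kappa)^{1/\alpha}\rceil$. Let $\tau$ be the first slot at or after $v$ with $c_\tau=1$, and let $\tau'$ be the last slot of the burst. Suppose first that $\tau\le H$.

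Every reception at a slot $w\in[\tau,\tau')$ has $\Delta_w^B>0$. It is followed by a stretch of queries whose conditional expected cost is at most $\kappa$. Thus
$$\mathbb E\Big[\sum_{w=\tau+1}^{\tau'}C_w\,\Big|\,\mathcal F_\tau\Big]\le\kappa+\kappa\,\mathbb E\Big[\sum_{w=\tau+1}^{\tau'}\mathbf 1\{\Delta_w^B>0\}\,\Big|\,\mathcal F_\tau\Big].$$
For every integer $\Delta\ge0$,
$$\kappa\mathbf 1\{\Delta>0\}\le\kappa\mathbf 1\{0<\Delta<k_0\}+\tfrac12\Delta^\alpha .$$
Each error run of $B$ contains fewer than $k_0$ slots with $0<\Delta^B<k_0$.

Two successive error runs inside the burst are separated by a slot with $X_w=y^B_w$ and $c_w=0$. The variable $c_w$ is independent of $(\mathcal F_{w-1},X_w)$, so each slot with $X_w=y_w^B$ ends the burst with probability at least $\rho$. The expected number of error runs meeting $(\tau,\tau']$ is therefore at most $1/\rho$. We obtain
$$\mathbb E\Big[\sum_{w=\tau+1}^{\tau'}(C_w-C_w^B)\,\Big|\,\mathcal F_\tau\Big]\le\kappa+\frac{\kappa k_0}\rho-\frac12\,\mathbb E\Big[\sum_{w=\tau+1}^{\tau'}(\Delta^B_w)^\alpha\,\Big|\,\mathcal F_\tau\Big]. \tag{7}$$

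*Part (b).* Condition on $\mathcal F_t$, which fixes the internal state of $B$. Consider a monitor with $\hat X_t=X_t$. If $\Delta_t^B=0$, let it follow $B$. Otherwise, let it act as in a burst whose first reception was at $\tau=t$, and then follow $B$. This is an admissible policy from $(t,X_t)$, so its expected cost is at least $V^Q_t(X_t)$. Now (7) proves (b) for any $\kappa_1\ge\kappa+\kappa k_0/\rho$.

*Part (a).* Let $G=\tau-v+1$. Given $\mathcal F_{v-1}$, it is geometric with parameter $\rho$. In the slots $v,\dots,\tau\wedge H$ we have $C_w-C_w^B\le\lambda$, so these slots contribute at most $\lambda/\rho$ in expectation.

The burst covers $[v,v+\ell_v)$. Therefore
$$\sum_{w=\tau+1}^{\tau'}(\Delta_w^B)^\alpha\ge\frac{(\ell_v-G)_+^{\alpha+1}}{\alpha+1}\ge\frac{2^{-\alpha}\ell_v^{\alpha+1}-G^{\alpha+1}}{\alpha+1}.$$
This also holds when $\tau>H$, since then the sum is empty and $\ell_v\le G$. Together with (7), it proves (a) with
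$$\kappa_2=\frac{2^{-\alpha-1}}{\alpha+1},\qquad\kappa_1=\frac\lambda\rho+\kappa+\frac{\kappa k_0}\rho+\mathbb E\,G^{\alpha+1}.\qquad∎$$

## Appendix B. Proof of Lemma 2

Let $e\in\{t+1,\dots,H+1\}$ be any random time independent of the source. Telescoping gives
$$V_t^Q(s)-\mathbb E_QV_e^Q(X_e)=\mathbb E_Q\sum_{w=t}^{e-1}g_w(X_w). \tag{8}$$
For the optimal plan, the left side is the expected cost of slots $t+1,\dots,e\wedge H$. This proves (3).

We have $g_H=0$. For $t<H$, apply Lemma 1(b) at slot $t+1$ to the optimal policy from $(t,s)$. Since $C_{t+1}\ge0$, this gives $g_t(s)\ge-\kappa_1$.

For the upper bound, use the plan that holds its estimate and queries in every slot. With its reception time $e$, the left side of (8) is at most $\kappa$. The right side is at least $g_t(s)-\kappa_1/\rho$. So $\kappa_4=\kappa+\kappa_1/\rho$ suffices. ∎

## Appendix C. Proof of Lemma 3

Fix a stream $(s,j)$ and a matrix $Q\in\mathcal Q$. Put
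$$h=1-2^{-j}\sum_{u\in I_j}\sum_x\sqrt{P^u(s,x)Q^u(s,x)}\ \ge0 .$$
Assign to each test the factor $\sqrt{Q^u(s,x)/P^u(s,x)}$, or the factor $1$ if it is erased. For this argument, extend the source and channel beyond $T$, so that every launched test is completed.

Launch times are stopping times, and each test is completed no later than the next launch in its stream. By the strong Markov property, the factor has mean $1-\rho h$ conditionally on everything preceding the draw of its lag. Hence
$$\exp\Big(\tfrac12\big(\mathcal L_{s,j}(Q)-\mathcal L_{s,j}(P)\big)+\rho h\,n_{s,j}\Big),$$
indexed by the tests of the stream and frozen after the last one, is a nonnegative supermartingale starting at one.

By Ville's maximal inequality and a union bound, with probability at least $1-T^{-\alpha-1}$,
$$\tfrac12\big(\mathcal L_{s,j}(Q)-\mathcal L_{s,j}(P)\big)+\rho h\,n_{s,j}\le\Lambda$$
for all streams, all $Q\in\mathcal Q$ and all times. No independence between streams is needed. On this event $P\in\mathcal C$, and every $Q\in\mathcal C$ has $\rho h\,n_{s,j}\le2\Lambda$.

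We next use the standard comparison of relative entropy with Hellinger distance, in the form
$$r\log r-r+1\le(3+\log m)(\sqrt r-1)^2,\qquad0\le r\le m .$$
To check it, put $z=\sqrt r$. For $z\le1$, the bound $\log z\le z-1$ makes the left side at most $(1+2z)(1-z)^2$. For $z\ge1$, the bound $\log z\le(z^2-1)/(2z)$ makes it at most $(2+2\log z)(z-1)^2$.

All entries of $Q^u$ are at least $1/m$. Apply the comparison with $r=P^u(s,x)/Q^u(s,x)$, multiply by $Q^u(s,x)$, sum over $x$ and average over $u$. This gives $D_{s,j}(Q)\le2(3+\log m)h$, which proves (4) when $n_{s,j}\ge1$. When $n_{s,j}=0$, use $D_{s,j}(Q)\le\log m\le\beta$. ∎

## Appendix D. Proof of Proposition 1

Pinsker's inequality and Lemma 2 give, for all $s,u,w$,
$$\Big|\sum_x\big(P^u(s,x)-Q^u(s,x)\big)g_w(x)\Big|\le\kappa_4\sqrt{2\delta_u(s)}\le\kappa_4\Big(\frac1H+H\delta_u(s)\Big). \tag{9}$$
In Steps 1–3 we fix one cycle from $(t,s)$, with plan $(d_w,y_w)$. The law of its end $e$ is the same under $P$ and $Q$.

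*Step 1: one residual error length, with the channel fixed.* Condition on the whole channel sequence, which fixes $e$, and let $t<v<e$. Let $\sigma$ be the first slot $w\ge v$ at which at least one of the following holds:
$$\text{(i) }X_w=y_w,\qquad\text{(ii) }w=e-1,\qquad\text{(iii) }\sum_{i=v}^wc_ib(X_i)\ge1 .$$
Set $Y=\ell_v^\alpha$ if (i) or (ii) holds at $\sigma$, and $Y=0$ otherwise. Then $Y$ is a function of the stopped path $(X_v,\dots,X_\sigma)$, and
$$0\le Y\le\ell_v^\alpha\le Y+H^\alpha\mathbf 1\{Z_v\ge1\}.$$

Let $\mathcal K$ be the relative entropy of the law of this stopped path under $P$ with respect to its law under $Q$. The chain rule gives
$$\mathcal K\le\delta_{v-t}(s)+\beta\,\mathbb E_P\sum_{w=v}^{\sigma-1}b(X_w).$$
Put $\eta=H^{-\gamma}$, so that $0\le\eta Y\le1$. The Donsker–Varadhan inequality states that
$$\eta\,\mathbb E_PY\le\log\mathbb E_Q\exp(\eta Y)+\mathcal K.$$
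Since $\exp(z)\le1+z+z^2$ on $[0,1]$, it follows that
$$\mathbb E_PY\le\mathbb E_QY+\eta\,\mathbb E_QY^2+\mathcal K/\eta .$$
Also $\eta\ell_v^{2\alpha}\le\ell_v^{\alpha+1}/H$. For $\alpha\ge1$ this follows from $\ell_v\le H$. For $\alpha<1$ it follows from $2\alpha\le\alpha+1$, as $\ell_v$ is an integer. Thus, still given the channel,
$$\mathbb E_P\ell_v^\alpha-\mathbb E_Q\ell_v^\alpha\le\frac{\mathbb E_Q\ell_v^{\alpha+1}}H+H^\gamma\Big(\delta_{v-t}(s)+\beta\,\mathbb E_P\sum_{w=v}^{\sigma-1}b(X_w)+\mathbb E_P[1\wedge Z_v]\Big). \tag{10}$$

*Step 2: averaging over the channel.* Fix $t<v\le H$. For $v\le w\le H$, define
$$A_w=\Big\{w\le e,\quad X_i\ne y_i\text{ for }v\le i<w,\quad\sum_{v\le i<w}c_ib(X_i)<1\Big\}.$$
These events decrease with $w$, and $A_w\in\mathcal F_{w-1}$. If $v<e$ and $v\le w<\sigma$, then $A_w$ holds. On $A_w$ we have $v\le e$ and $w\le v+\ell_v$.

The variable $c_w$ is independent of $(A_w,X_w)$, and $b\le1$. Therefore
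$$\mathbb E_P\Big[\sum_{w=v}^{\sigma-1}b(X_w);\,v<e\Big]\le\frac1\rho\,\mathbb E_P\sum_{w=v}^H\mathbf 1_{A_w}c_wb(X_w)\le\frac1\rho\,\mathbb E_P[2\wedge Z_v;\,v\le e].$$
Average (10) over the channel on the event $\{v<e\}$, and apply Theorem 1 to its first term on the right:
$$\begin{aligned}
\mathbb E_P[\ell_v^\alpha;v<e]-\mathbb E_Q[\ell_v^\alpha;v<e]
&\le\frac{\kappa_3}H\Pr(v\le e)+H^\gamma\delta_{v-t}(s)\Pr(v<e)\\
&\quad+\frac{3\beta H^\gamma}\rho\,\mathbb E_P[1\wedge Z_v;\,v\le e].
\end{aligned}\tag{11}$$

*Step 3: one cycle.* Let $\Xi$ be the random variable inside the expectation in (3). By (1),
$$\Xi=\lambda\sum_{w=t+1}^{e\wedge H}d_w+\sum_{t<v<e}\ell_v^\alpha-\sum_{w=t}^{e-1}g_w(X_w).$$
The first term has the same law under $P$ and $Q$. Apply (11) to the second term. Apply (9), conditionally on the channel, to the third. Since $\mathbb E_Q\Xi=0$,
$$\mathbb E_P\Xi\lesssim\mathbb E_P\Big[\frac{e-t}H+H^\gamma\sum_{u=1}^{e-t-1}\delta_u(s)+\beta H^\gamma\sum_{v=t+1}^{e\wedge H}(1\wedge Z_v)\Big]. \tag{12}$$

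*Step 4: the block.* The cycles $[t,e)$ partition $\{\theta,\dots,H\}$, and the intervals $(t,e\wedge H]$ partition $\{\theta+1,\dots,H\}$. Sum (12), conditioning at the start of each cycle:
$$\mathbb E_P\Big[\sum_{w=\theta+1}^HC_w^B-\sum_{w=\theta}^Hg_w(X_w)\Big]\lesssim1+H^\gamma\,\mathbb E_P[\Gamma_1+\beta\Gamma_2].$$
By (8), $V_\theta^Q(s_0)=\mathbb E_Q\sum_{w=\theta}^Hg_w(X_w)$. Hence (9) gives
$$\mathbb E_P\sum_{w=\theta}^Hg_w(X_w)-V^Q_\theta(s_0)\le\kappa_4(1+H\Gamma_0).$$
Adding the last two inequalities completes the proof. ∎

## Appendix E. Proof of Proposition 2

For nonnegative numbers $z_k$, the bound $1\wedge z\le2\log(1+z)$ gives
$$\sum_k\Big(1\wedge\frac{z_k}{1+\sum_{i<k}z_i}\Big)\le2\log\Big(1+\sum_kz_k\Big). \tag{13}$$
Write $n^k_{s,j}$ for the counts at the moment when $Q_k$ is chosen.

*The terms $\Gamma_0$ and $\Gamma_1$.* Each is a sum of the quantities $\sum_{u=1}^{e-t-1}\delta_u(X_t)$ over a family of disjoint intervals $[t,e)$ that begin with receptions. For $\Gamma_1$, the intervals are the cycles. For $\Gamma_0$, there is one interval $[\theta,H+1)$ per block. Fix either family, and write $\Gamma_k$ for its sum in block $k$.

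Let $\nu_k(s,j)$ count the intervals of block $k$ that begin in state $s$ and have length greater than $2^j$. Put $z_k(s,j)=2^j\nu_k(s,j)/H$. Since the intervals are disjoint,
$$z_k(s,j)\le1\wedge\nu_k(s,j),\qquad\sum_{s,j}z_k(s,j)\le2 .$$
In a good block, grouping the lags into the sets $I_j$ gives
$$\Gamma_k\le H\beta\sum_{s,j}\frac{z_k(s,j)}{1+n^k_{s,j}} .$$

Fix $(s,j)$ and let $\nu=\sum_{i<k}\nu_i(s,j)$. Suppose that the stream has launched fewer than $M$ tests before block $k$. At each of the $\nu$ starting times, it then either launched a test or had one pending. So each starting time lies in the window $[t',t'+u)$ of some test.

The starting times are more than $2^j$ apart and $u<2^{j+1}$, so a window contains at most two of them. At most one test is pending at any moment. In all cases, therefore,
$$1+n_{s,j}^k\ge\max\{1,\ M\wedge(\nu/2)\}.$$
It follows that
$$\frac1{1+n^k_{s,j}}\le\frac1M+\frac3{1+\nu}\le\frac1M+\frac3{1+\sum_{i<k}z_i(s,j)} .$$
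By (13), on every sample path,
$$\sum_{k\text{ good}}\Gamma_k\le H\beta\Big(\frac{2K}M+6N(j_*+1)\log(1+K)\Big)\lesssim H\beta N\log^2T .$$

*The term $\Gamma_2$.* Let $Z_k^*$ be the value of $Z_{v^*}$ in block $k$, taken to be zero if there is no probe. The slot $v^*$ is uniform and independent of the past and of the trajectory of the source, channel and base policy in that block. Thus
$$\mathbb E\,\Gamma_{2,k}=H\,\mathbb E[1\wedge Z_k^*].$$
Let $\mu_k(x)$ count the slots in the sum defining $Z_k^*$ for which $c_w=1$ and $X_w=x$.

The probe covers all these slots. Each launches a test in stream $(x,0)$, which is completed in the following slot. Hence $n^k_{x,0}\ge\sum_{i<k}\mu_i(x)$. By (13),
$$\sum_k(1\wedge Z_k^*)\le\sum_x\sum_k\Big(1\wedge\frac{\mu_k(x)}{1+\sum_{i<k}\mu_i(x)}\Big)\le2N\log(1+T).$$
So $\mathbb E\sum_k\Gamma_{2,k}\le2HN\log(1+T)$, which completes the proof. ∎

## Appendix F. Proof of Theorem 3

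Label the initial state $1$.

*Part (a).* Put $\zeta=(\alpha+1)/(\alpha+2)$. Under $P_0$, every state is absorbing. Under $P_1$, the only change is that state $1$ jumps to state $2$ with probability $1/T$.

We have $J_T^{\rm hold}(P_0)=0$. Under $P_1$, consider the holding policy that queries once every $h=\lceil T^{1/(\alpha+2)}\rceil$ slots. It has at most one error run. The length of this run is at most $hG$, with $G$ geometric of parameter $\rho$. Hence
$$J_T^{\rm hold}(P_1)\le\lambda T/h+\mathbb E(hG)^{\alpha+1}\le\kappa_5T^\zeta .$$

Run $\pi$ on $P_0$. Call slot $t$ *active* if $d_t=1$ or $y_t\ne1$. Let $A$ be the number of active slots, and put $n=\mathbb EA$. Then $J_T(\pi,P_0)\ge(1\wedge\lambda)n$. Fix $\varepsilon\in(0,1/2]$. If $n+1\ge\varepsilon T^\zeta$, the claim holds with $P_0$ for large $T$. Assume the contrary.

Run $\pi$ on $P_1$ with the same coins and channel. The jump time is independent of the active slots just defined. It equals each $t\le T$ with probability at least $1/(3T)$. The two runs make the same decisions until the first active slot at or after the jump. This remains true when packets carry the past trajectory.

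Consider a maximal stretch of $q$ inactive slots. If the jump occurs when $i$ of these slots remain, including the slot of the jump, the cost is at least $i^{\alpha+1}/(\alpha+1)$. Summing over $i\le q$ gives at least $q^{\alpha+2}/((\alpha+1)(\alpha+2))$.

There are at most $A+1$ stretches, of total length $T-A$. The sum of their lengths raised to the power $\alpha+2$ is thus at least $(T-A)^{\alpha+2}/(A+1)^{\alpha+1}$. The function $(x,y)\mapsto x^{\alpha+2}/y^{\alpha+1}$ is jointly convex for $x\ge0$ and $y>0$. Jensen's inequality gives
$$J_T(\pi,P_1)\ge\frac{(T-n)^{\alpha+2}}{3(\alpha+1)(\alpha+2)\,T\,(n+1)^{\alpha+1}}\ge\frac{\varepsilon^{-\alpha-1}\,T^\zeta}{3\cdot2^{\alpha+2}(\alpha+1)(\alpha+2)} .$$
Choose $\varepsilon$ so small that the right side is at least $2\kappa_5T^\zeta$. The claim then holds with $P_1$.

*Part (b).* Let $\varepsilon=T^{-1/3}\le1/4$ and $q=1/2-\varepsilon$. Under $P_\pm$, the states $X_1,X_2,\dots$ are i.i.d. on $\{1,2\}$, with $\Pr(X_t=1)=1/2\pm\varepsilon$. We may assume $y_t\in\{1,2\}$, since any other fallback is always wrong.

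For integers $k\ge0$, define
$$U(k)=\sum_{i\ge1}q^i\big((k+i)^\alpha-i^\alpha\big),\qquad W(k)=(k+1)^\alpha+U(k+1),\qquad\bar g=(1-q)\sum_{i\ge1}q^ii^\alpha .$$
Then $U\ge0$, $U(0)=0$, $W\ge1$ and $qW(k)=\bar g+U(k)$.

Let $\omega_t$ be the indicator that $y_t$ is the less likely state. Then
$$\mathbb E[C_t+U(\Delta_t)\mid\mathcal F_{t-1}]=\lambda d_t+(1-\rho d_t)(q+2\varepsilon\omega_t)W(\Delta_{t-1}),$$
and so
$$\mathbb E[C_t+U(\Delta_t)-U(\Delta_{t-1})\mid\mathcal F_{t-1}]\ge\bar g+d_t\big(\lambda-W(\Delta_{t-1})\big)+2\varepsilon\omega_t. \tag{14}$$
Equality holds when $d_t=\omega_t=0$.

Given the monitor's observations and coins, the unobserved states remain independent with their original law. Each estimate is wrong with probability at most $3/4$. Hence the conditional probability that $\Delta_{t-1}\ge k$ is at most $(3/4)^k$.

Moreover, $U(k)\le W(k)\le\sum_{i\ge0}2^{-i}(k+1+i)^\alpha$. So there is a constant $w_\alpha$, depending only on $\alpha$, that bounds $\mathbb EU(\Delta_T)$ and the conditional mean of $W(\Delta_{t-1})$ given the monitor's information before slot $t$.

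Set $\lambda_0(\alpha)=2w_\alpha$. For $\lambda\ge\lambda_0(\alpha)$, summing (14) gives
$$J_T(\pi,P_\pm)\ge T\bar g-w_\alpha+\frac\lambda2\,\mathbb E_\pm\sum_td_t+2\varepsilon\,\mathbb E_\pm\sum_t\omega_t .$$

A holding policy that knows the source can query until it receives the more likely state, and then stop. Its first phase uses at most two receptions in expectation and costs at most $2\kappa$. The equality case of (14) then gives
$$J_T^{\rm hold}(P_\pm)\le T\bar g+2\kappa.$$

If $\mathbb E_+\sum_td_t\ge1/(32\varepsilon^2)$, the excess cost under $P_+$ is at least $\lambda T^{2/3}/64-O(1)$.

Otherwise, note that each query contributes at most $16\varepsilon^2$ to the relative entropy between the laws of the monitor's observations under $P_+$ and $P_-$. This relative entropy is therefore at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. Thus
$$\mathbb E_+\omega_t+\mathbb E_-\omega_t\ge1/2\qquad\text{for every }t.$$
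The two excess costs then sum to at least $\varepsilon T-O(1)=T^{2/3}-O(1)$. In both cases the claim follows. ∎
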